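# Dimension Reduction for Subspace Approximation with Outliers and General Losses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deshpande and Varadarajan showed how to find, among $m$ given points, $\tilde O(k^{p+3}+(k/\epsilon)^{p+2})$ points whose span contains a $k$-dimensional subspace of nearly optimal $L_p$-error. We extend their theorem to any number $z$ of outliers and any loss of polynomial growth, with no assumption on the points. For losses of at most quadratic growth, we find $O(k/\epsilon+k/\delta+k\log^*k)$ points whose span contains a $k$-dimensional subspace that, with $(1+\delta)z$ outliers, costs at most $1+\epsilon$ times the optimum with $z$ outliers. The size is independent of $m$, $z$ and the scale of the data. The dependence on $\epsilon$ is optimal, and so is the exponent of $1/\delta$ unless NP = RP. We also show that $O(pk/\delta)$ *uniformly* random points suffice to match the optimal $L_p$-error after a $\delta$ fraction of the points is discarded, and that this is tight. The upper bounds extend to projective clustering.

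**Keywords:** subspace approximation, outliers, M-estimators, projective clustering

## 1. INTRODUCTION

Given $a_1,\dots,a_m\in\mathbb R^n$, subspace approximation asks for a $k$-dimensional subspace $H$ minimizing $\sum_i d(a_i,H)^p$. The dimension reduction of Deshpande and Varadarajan [6] confines the search to the span of $\mathrm{poly}(k/\epsilon)$ input points, at the price of a factor $1+\epsilon$. Smaller spanning subsets are known to exist: size $\tilde O(k^2/\epsilon)$ for every $p$ [15], and $\tilde O(k/\epsilon)$ for $1<p<2$ [17]. Efficient constructions of size $\tilde O(k^{\max\{1,p/2\}}/\epsilon^2)$ follow from the strong coresets of Lin, Mirrokni and Woodruff [13], which improve on [18].

A single distant point can determine the $L_p$-optimal subspace. The usual remedies are to discard some points as outliers, or to use a slowly growing or bounded loss. Both obstruct the method of [6]. Sampling by distance may return only outliers, and the analysis needs a good initial approximation, although with outliers even the zero-error problem is hard under the Small Set Expansion hypothesis [12].

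We show that the dimension reduction survives both changes. The main tool is an inequality that compares distances point by point and holds for samples from an arbitrary distribution. It is proved by leaving one sample out, so the scale of the data never enters.

## 2. OUR RESULTS

A *loss* is a continuous nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For $q\ge2$, it has *growth* $q$ if
$$\phi(\lambda t)\le\lambda^q\phi(t)\qquad\text{for all }\lambda\ge1,\ t\ge0 .$$
The loss $t^p$ has growth $\max\{2,p\}$ for every $p>0$. The Huber, Cauchy, Welsch and Tukey losses are concave in $t^2$, so they have growth 2.

For a nonempty set $F\subseteq\mathbb R^n$, let $\mathrm{cost}_z(F)$ be the sum of the numbers $\phi(d(a_i,F))$ after the $z$ largest are removed.

**Subspace Approximation with Outliers:** Minimize $\mathrm{cost}_z(H)$ over subspaces $H$ of dimension at most $k$, which we call $k$-subspaces.

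**Projective Clustering with Outliers:** Minimize $\mathrm{cost}_z(F)$ over unions $F$ of $s$ many $k$-subspaces.

The *rank* of $F$ is the dimension of its span. We write $H_S=\mathrm{span}\{a_i:i\in S\}$ and
$$K=2k(1+\log^*k).$$
Running times count real arithmetic operations, random draws, and evaluations of $\phi$ and of $\phi^{-1}(y)=\sup\{t:\phi(t)\le y\}$.

1. **Dimension reduction (Theorem 8).** For any integers $z,w\ge0$, we find
$$O_q\!\left(k/\epsilon^{q/2}+K+\min\{z,\,kz/w\}\right)$$
points whose span contains, with probability at least $3/4$, a $k$-subspace $H'$ with
$$\mathrm{cost}_{z+w}(H')\le(1+\epsilon)\min_H\mathrm{cost}_z(H).$$
For $w=\lfloor\delta z\rfloor$ the last term in the size is $O(k/\delta)$. For $w=0$ it is $z$, and no extra point is discarded. The time is $O_q(mnK\log m)$, and $O_q(mnK)$ when $\phi(t)=t^p$. The closest earlier results are as follows.

   (a) *Outliers.* Deshpande and Pratap [5] extend [6] without extra discards, assuming that the inliers carry at least an $\eta$ fraction of the total error of the optimal subspace. Their subset grows with $\log(1/\eta)$, which is unbounded in general. Bhaskara and Kumar [1] allow $(1+\delta)z$ outliers. Their dimension grows with $\log(m/z)$, and their guarantee concerns the whole output space rather than a $k$-subspace inside it.

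   (b) *General losses.* Clarkson and Woodruff [3] showed that the adaptive rounds of [6] can be replaced by non-adaptive sampling, and treated losses between linear and quadratic growth. For that class, their dimension and its improvement in [14] grow with $m$. We remove both the dependence on $m$ and the lower growth condition.

   (c) *The setting of [6].* With $z=0$ and $\phi(t)=t^p$, our size is $O_p(k/\epsilon^{\max\{1,p/2\}}+K)$. This improves on [6] for every $p$. Compared with [13], it has a better exponent of $1/\epsilon$ for $p<4$ and a better exponent of $k$ for $p>2$. For $p>4$, the bound of [13] is better in $\epsilon$.

2. **Sublinear time (Theorem 4).** Without looking at the remaining input, we can take $O(qk/\delta)$ uniformly random points. With probability at least $3/4$, their span contains a $k$-subspace whose cost, after $\lceil\delta m\rceil$ extra discards, is *at most the optimum*. With one more logarithmic factor, one sample serves all losses of growth $q$ and all $z$ simultaneously. Uniform samples were used earlier for trimmed objectives by Feldman and Langberg [9], and for bi-criteria approximations in [1, 2]. Here there is no loss in cost, and the size is linear in each of $q$, $k$ and $1/\delta$.

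3. **Lower bounds.** Uniform sampling needs $\Omega(pk/\delta)$ points for $\phi(t)=t^p$ (Proposition 5). In the first result, the exponent of $1/\delta$ cannot be lowered in polynomial time unless NP = RP (Proposition 10). A subset of size $\Omega(k/\epsilon)$ is needed already for $L_p$-error without outliers [17, Theorem 5.3]. We do not claim optimality of the $\log^*k$ factor, or of the exponent $q/2$ when $q>2$.

4. **Projective clustering (Theorem 11).** Both upper bounds hold with $ks$ in place of $k$.

## 3. SAMPLING FROM AN ARBITRARY DISTRIBUTION

Fix a subspace $V$ and a distribution $\mu$ on $[m]$. The following procedure builds a linear map that moves solutions into the span of a sample.

> **Two-Batch Sampling**
>
> 1. Draw two batches $S_1,S_2$, each of $N$ independent indices from $\mu$.
> 2. Let $P$ be the orthogonal projection onto $(V+H_{S_1})^\perp$. Put $\beta_i=\|Pa_i\|$ and $u_i=Pa_i/\beta_i$, with $u_i=0$ if $\beta_i=0$.
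> 3. Put $G=\sum_{j\in S_2}u_ju_j^T$, counting repetitions. Put $W=(I+G)^{-1}$ and $Z=I-WP$.

Since $Z=(I-P)+GWP$, the range of $Z$ lies in $V+H_{S_1\cup S_2}$.

### 3.1 One subspace

The leave-one-out arguments below follow the pattern used for uniform sampling in [2, 4].

**THEOREM 1.** *For every $k$-subspace $H$ there are numbers $\xi_i=\xi_i(H)\in[0,1]$, depending on the sample, such that for all $i$ and all $x\in H$,*
$$\|a_i-Zx\|^2\le\|a_i-x\|^2+\xi_i\,d(a_i,V)^2,\tag{1}$$
$$\|a_i-Zx\|^2\le(1+\xi_i)\|a_i-x\|^2\quad\text{if }\xi_i<1.\tag{2}$$
*For each fixed $H$,*
$$\mathbb E\sum_i\mu_i\xi_i\le\frac{66k}{N+1}.$$

PROOF. Let $Y=PH$, let $\Pi$ be the orthogonal projection onto $W^{1/2}Y$, and put
$$\kappa_i=\|\Pi W^{1/2}u_i\|^2=\sup_{0\ne y\in Y}\frac{(u_i^TWy)^2}{y^TWy}\le1,$$
with $\kappa_i=0$ if $Y=\{0\}$. Take $x\in H$ and $y=Px$. Then $a_i-Zx=a_i-x+Wy$. The matrix $W$ commutes with $P$, and $W^2\preceq W$. Hence
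$$\begin{aligned}\|a_i-Zx\|^2-\|a_i-x\|^2&=2(\beta_iu_i-y)^TWy+y^TW^2y\\&\le2\beta_iu_i^TWy-y^TWy\ \le\ \kappa_i\beta_i^2 .\end{aligned}$$
Let $\mathrm{BAD}(H)=\{i:\beta_i>4d(a_i,H)\}$. Set $\xi_i=1$ on $\mathrm{BAD}(H)$, and $\xi_i=\min\{1,16\kappa_i\}$ elsewhere. Inequality (1) follows from $\beta_i\le d(a_i,V)$. Inequality (2) follows from $d(a_i,H)\le\|a_i-x\|$.

Let $i$ be a fresh draw from $\mu$. Apply Lemma 2(a) below to the $N+1$ draws consisting of $S_1$ and $i$, after projecting them and $H$ onto $V^\perp$. This projection does not increase distances. By symmetry among the draws,
$$\Pr(i\in\mathrm{BAD}(H))\le\frac{2k}{N+1}.$$

Now condition on $S_1$. Put $W_+=(I+G+u_iu_i^T)^{-1}$, and define $\Pi_+$ and $\kappa_j^+$ with $W_+$ in place of $W$. We have $W_+\preceq W$, and the Sherman–Morrison formula gives
$$W_+u_i=\frac{Wu_i}{1+u_i^TWu_i}.$$
The denominator is at most 2, so the supremum formula gives $\kappa_i\le4\kappa_i^+$. Summing over the $N+1$ draws consisting of $S_2$ and $i$,
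$$\sum_j\kappa_j^+=\mathrm{tr}\big(\Pi_+(I-W_+)\big)\le k.$$
By symmetry, $\mathbb E\kappa_i\le4k/(N+1)$. Therefore $\mathbb E\xi_i\le(2k+64k)/(N+1)$. □

**LEMMA 2.** *Let $v_1,\dots,v_t$ be vectors, $H$ a $k$-subspace, and $r_j=d(v_j,H)$.*

*(a) Let $h_j$ be the distance from $v_j$ to the span of the other vectors. At most $2k$ indices have $h_j>2r_j$.*

*(b) Some set of at most $2k$ of the vectors spans a subspace within distance $2r_j$ of each $v_j$.*

PROOF. (a) Suppose $\ell$ indices have $h_j>2r_j$. For each of them, let $e_j$ be the unit vector along the component of $v_j$ orthogonal to the other vectors. Let $E$ and $Q$ have the $\ell$ columns $e_j$ and $v_j/h_j$, respectively. Then $E^TQ=I$.

Write $Q=Q_1+Q_2$, where the columns of $Q_1$ lie in $H$ and those of $Q_2$ have length at most $1/2$. The matrix $E^TQ_2$ acts as the identity on $\ker Q_1$, so at least $\ell-k$ of its singular values are at least 1. Its singular values sum to at most $\|E\|_F\|Q_2\|_F\le\ell/2$. Thus $\ell\le2k$.

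(b) We use the maximum-volume principle [11]. For $\tau>0$, choose $R\subseteq[t]$ maximizing
$$\mathrm{vol}(R)\Big/\prod_{j\in R}(2r_j+\tau),$$
where $\mathrm{vol}(R)$ is the volume of the parallelepiped on the chosen vectors and $\mathrm{vol}(\emptyset)=1$. Deleting an index does not increase this ratio, so each chosen $v_j$ is at distance at least $2r_j+\tau$ from the span of the other chosen vectors. By (a), $|R|\le2k$. Adding an index does not increase the ratio either, so every $v_j$ is within $2r_j+\tau$ of the chosen span. Let $\tau\to0$ along a sequence on which $R$ is constant. □

### 3.2 All subspaces at once

The map $Z$ does not depend on $H$. At the cost of a logarithm, $H$ may even be chosen after the sample.

**THEOREM 3.** *With the supremum taken over all $k$-subspaces,*
$$\mathbb E\sup_H\sum_i\mu_i\xi_i(H)=O\!\left(\frac{k\log(2N)}N\right).$$

PROOF. We use the standard double-sample argument twice. To generate a batch together with an independent copy, draw $N$ pairs and split each pair by a fair coin.

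First consider $\mathrm{BAD}(H)$. After projecting onto $V^\perp$, we may assume $V=\{0\}$. If $S_1'$ is the copy of $S_1$, Jensen's inequality gives
$$\mathbb E\sup_H\mu(\mathrm{BAD}(H))\le\frac1N\,\mathbb E\sup_H|S_1'\cap\mathrm{BAD}(H)|,$$
where draws are counted with repetition.

Given $H$, Lemma 2(b) supplies a set $R$ of at most $2k$ draws with $d(a_j,H_R)\le2d(a_j,H)$ on both batches. It then supplies $R'\subseteq S_1$ of size at most $4k$ with $d(a_j,H_{R'})\le2d(a_j,H_R)$ on $S_1$. The set of draws
$$D_{R,R'}=\{j:d(a_j,H_{R'})>2d(a_j,H_R)\}$$
avoids $S_1$ and contains $S_1'\cap\mathrm{BAD}(H)$. There are at most $(2N+1)^{6k}$ sets of this form, all determined before the coins are tossed. A set of size $t$ avoids $S_1$ with probability at most $2^{-t}$. By a union bound, the largest one avoiding $S_1$ has expected size $O(k\log(2N))$.

Next condition on $S_1$ and put $\Sigma=\sum_i\mu_iu_iu_i^T$. For every $H$,
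$$\sum_i\mu_i\kappa_i=\mathrm{tr}(\Pi W^{1/2}\Sigma W^{1/2})\le k\,\|W^{1/2}\Sigma W^{1/2}\|.$$
Let $G'$ come from the copy of $S_2$. By Jensen's inequality, it suffices to prove
$$\mathbb E\|W^{1/2}G'W^{1/2}\|=O(\log(2N)).$$

Condition on the pairs, and work in the span of their $2N$ vectors $u_j$. The conditional mean of $G$ is $\bar G=(G+G')/2$. Independent symmetric random matrices satisfy [16, Lemma 3.4]
$$\mathbb E\,\mathrm{tr}\exp\Big(\sum_jX_j\Big)\le\mathrm{tr}\exp\Big(\sum_j\log\mathbb Ee^{X_j}\Big).$$
For $0\preceq X\preceq I$ we have $e^{-X}\preceq I-X/2$, and so $\log\mathbb Ee^{-X}\preceq-\mathbb EX/2$. Apply the cited inequality to the constant matrix $\bar G/2$ and the $N$ summands of $-G$. This gives $\mathbb E\,\mathrm{tr}\exp(\bar G/2-G)\le2N$. Thus $t=\max\{1,\lambda_{\max}(\bar G/2-G)\}$ has $\mathbb Et\le\ln(2N+e)$. Finally,
$$G'/4\preceq\bar G/2\preceq G+tI\preceq tW^{-1},$$
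so the norm in question is at most $4t$. □

## 4. UNIFORM SAMPLING

We first show how discarding points pays for the errors $\xi_i$. Let $F\subseteq H$, and write $f_i=\phi(d(a_i,F))$ and $g_i=\phi(d(a_i,ZF))$. Then
$$(1-\lambda_i)g_i\le f_i\qquad\text{for }\lambda_i=\min\{1,q\xi_i/2\}.\tag{3}$$
Indeed, if $\xi_i=1$ then $\lambda_i=1$. Otherwise (2) gives $g_i\le(1+\xi_i)^{q/2}f_i$, and $(1+\xi_i)^{-q/2}\ge1-q\xi_i/2$.

Discarding fractions of points is no better than discarding the most expensive points. So for every integer $t\ge0$,
$$\mathrm{cost}_t(ZF)=\min\Big\{\sum_i(1-y_i)g_i:\ y\in[0,1]^m,\ \sum_iy_i\le t\Big\}.\tag{4}$$

**THEOREM 4.** *Run Two-Batch Sampling with $V=\{0\}$ and $\mu$ uniform. Fix $F$ of rank at most $k$, and $0<\epsilon,\delta\le1$. Each of the following holds with probability at least $3/4$.*

*(a) If $N\ge132qk/\delta$, then for every loss of growth $q$ and every $z$,*
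$$\mathrm{cost}_{z+\lceil\delta m\rceil}(ZF)\le\mathrm{cost}_z(F).$$

*(b) If $N\ge264k/(\epsilon\delta)$, then $d(a_i,ZF)\le(1+\epsilon)d(a_i,F)$ for all but $\delta m$ indices.*

*If either threshold $N_0$ is raised to $CN_0\log N_0$, for a suitable absolute constant $C$, the conclusion holds for all such $F$ simultaneously.*

PROOF. Take $H=\mathrm{span}\,F$. By Theorem 1 and Markov's inequality, $\sum_i\xi_i\le264km/N$ with probability at least $3/4$.

In case (a), this gives $\sum_i\lambda_i\le\delta m$. Use (4) with $y_i=1$ on the $z$ outliers of $F$ and $y_i=\lambda_i$ elsewhere, and apply (3). In case (b), at most $\delta m$ indices have $\xi_i\ge\epsilon$, and (2) applies to the rest. For the last statement, use Theorem 3 in place of Theorem 1. □

**PROPOSITION 5.** *Let $\phi(t)=t^p$ with $p\ge1$, let $1/\delta\ge8$ be an integer, and let $N<pk/(512\delta)$. There is an input on which a uniform sample $S$ of size $N$ has, with probability at least $3/4$,*
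$$\mathrm{cost}_{\delta m}(H_S)>\min_H\mathrm{cost}_0(H).$$

PROOF. Choose $m$ so that $w=\delta m$ is a multiple of $k$ and $w\ge N$. Take $8w$ points $4e_g+e_{g,j}$, in $k$ equal groups indexed by $g$, where all the vectors $e_g,e_{g,j}$ are orthonormal. Let the other points be zero. The span of the $e_g$ has cost $8w$.

Let $n_g$ be the number of distinct points sampled from group $g$. With probability at least $3/4$, $\sum_gn_g\le32\delta N$. In that case at least half of the groups have $n_g\le64\delta N/k<p/8$.

An unsampled point of group $g$ has squared distance $1+16/(1+16n_g)$ from $H_S$. In the groups just mentioned its loss exceeds 4: it is $17^{p/2}$ if $n_g=0$, and at least $(1+1/(2n_g))^{p/2}\ge2^{p/(4n_g)}$ otherwise. At least $4w-N-w\ge2w$ such points remain after the discards. □

## 5. FINDING AN INITIAL SUBSPACE

Uniform sampling discards $\delta m$ points, which is too many when $z$ is small. To choose a better distribution we need a rough solution.

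For a subspace $V$ and $\Theta>0$, put
$$\pi_i(V,\Theta)=\min\{1,\phi(d(a_i,V))/\Theta\}.$$
Extend this continuously to $\Theta=0$, where it is the indicator of $a_i\notin V$. For $M\ge1$, define the *level*
$$\mathrm{lev}_M(V)=\min\Big\{\Theta\ge0:\sum_i\pi_i(V,\Theta)\le M\Big\}.$$
Given the distances, it can be computed in $O(m)$ time by repeated median selection. Put $A=8^q$ and $B=\lceil100A\rceil$.

Our subroutine is greedy column pivoting on randomly rescaled points. Random rescaling was used in [8] to reduce $L_p$-error to maximum error.

> **Rescaled Pivoting**
>
> Input: $1\le M<m$, and a distribution $\mathcal D$ on pairs $(i,\theta)\in[m]\times(0,\infty]$.
>
> 1. Draw $\nu=\lceil mK/M\rceil$ independent pairs and form the vectors $a_i/\theta$.
> 2. For $BK$ steps, choose as the next *pivot* the vector farthest from the span of the earlier pivots. Break ties by independent uniform labels attached to the pairs. Stop early if all distances vanish.
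> 3. Output the set $S$ of indices of the pivots.

Only the smallest $\theta$ drawn for each index matters, so a run takes $O_q(mnK)$ time.

**THEOREM 6.** *Given $M\ge1$, one can find a set $S$ of at most $BK$ indices such that, for any fixed $k$-subspace $H$, with probability at least $7/8$,*
$$\mathrm{lev}_{BM}(H_S)\le2\,\mathrm{lev}_M(H).$$
*This takes $O_q(\log m)$ runs of Rescaled Pivoting, or one run if $\phi(t)=t^p$.*

PROOF. If $M\ge m$, take $S=\emptyset$. Otherwise write $\Theta^*=\mathrm{lev}_M(H)$. The index $i$ is uniform in all the distributions below.

*A crude start.* Run the procedure with $\theta=1$. Let $\tau$ be the $(\lfloor M\rfloor+1)$-th largest distance to $H$. At most $M$ distances exceed $\tau$. Also $\phi(\tau)\le\Theta^*$, since otherwise more than $M$ indices would have $\pi_i(H,\Theta^*)=1$.

Apply Lemma 7 below with $b=8\tau$. If $\tau=0$, instead take $b>0$ smaller than every positive distance $d(a_i,H_R)$, $R\subseteq[m]$. In both cases, with probability at least $0.93$, at most $BM/2$ points are farther than $8\tau$ from $H_S$. Every other point has $\pi_i(H_S,Am\Theta^*)\le1/m$. Hence
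$$\mathrm{lev}_{BM}(H_S)\le Am\Theta^*.$$

*Halving the level.* For $\Theta>0$, let $\mathcal D_\Theta$ take $\theta=\phi^{-1}(\omega\Theta)$, with $\omega$ uniform in $(0,1)$ and independent of $i$. For any numbers $t_1,\dots,t_m\ge0$,
$$\Pr(t_i>\theta)=\frac1m\sum_j\min\{1,\phi(t_j)/\Theta\}.$$
If $\Theta\ge\Theta^*$, the growth condition therefore gives $\Pr(8d(a_i,H)>\theta)\le AM/m$. By Lemma 7 with $b=1$, a run on $\mathcal D_\Theta$ has $\mathrm{lev}_{BM}(H_S)\le\Theta$ with probability at least $0.93$.

Repeat the following $\lceil25\log_2(Am)\rceil$ times. If the current level $L$ is positive, run the procedure on $\mathcal D_{L/2}$, and replace the current set if the new level is at most $L/2$. After a successful start, at most $\log_2(Am)$ replacements bring the level to $2\Theta^*$ or below. Until then, each attempt succeeds with probability at least $0.93$. By Markov's inequality, the attempts run out with probability less than $0.05$. The total failure probability is less than $1/8$.

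*Powers.* If $\phi(t)=t^p$, run the procedure once with $\theta=\omega^{1/p}$. Apply Lemma 7 with $b=(\Theta^*)^{1/p}$, or with a sufficiently small $b>0$ as above if $\Theta^*=0$. The output has level at most $\Theta^*$ with probability at least $0.93$. □

**LEMMA 7.** *Suppose that a $k$-subspace $H$ and a number $b>0$ satisfy*
$$\alpha:=\Pr_{\mathcal D}\big(8d(a_i,H)>b\theta\big)\le AM/m.$$
*Then, with probability at least $0.93$, the output of Rescaled Pivoting satisfies*
$$\Pr_{\mathcal D}\big(d(a_i,H_S)>b\theta\big)\le BM/(2m).$$

PROOF. A common rescaling does not change the order of the pivots, so assume $b=1$. Consider the variant that has no step limit and stops when all distances are at most 1.

By Lemma 12 in the appendix, at most $K$ of its pivots have $8d(a_i,H)\le\theta$. On $t$ independent pairs it therefore uses at most $K+\alpha t$ pivots in expectation. For $t=\nu\le2mK/M$, this is at most $3AK$.

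We now argue as in the sampling lemma of Gärtner and Welzl [10]. Add a fresh pair and run the variant on all $\nu+1$ pairs. If the fresh pair is not a pivot, deleting it leaves the run unchanged, so its vector is within distance 1 of the span obtained from the first $\nu$ pairs. By symmetry, the probability that it is farther is at most
$$\frac K{\nu+1}+\alpha\le\frac{2AM}m.$$

Apply Markov's inequality twice. With probability at least $1-0.03-0.04$, the variant uses at most $BK$ pivots and its span satisfies the claimed bound. The span returned by the actual procedure then contains this span. □

## 6. DIMENSION REDUCTION FOR SUBSPACE APPROXIMATION

### 6.1 The algorithm

Fix $c=c(q)>0$ with $c\le2/q$ and $2^{q/2+1}(2c)^{2/q}\le1$.

> **Dimension Reduction**
>
> Input: the points, a loss of growth $q$, integers $k\ge1$ and $z,w\ge0$, and $0<\epsilon\le1$.
>
> 1. Put $\zeta=\max\{k,w\}$ and $M=z+\zeta\epsilon^{-q/2}$. Find $S_0$ by Theorem 6.
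> 2. Put $\Theta=\mathrm{lev}_{BM}(H_{S_0})$ and $\pi_i=\pi_i(H_{S_0},\Theta)$. Call $i$ *heavy* if $\pi_i=1$, and *light* otherwise.
> 3. If $w<k$, add all heavy indices to $S_0$.
> 4. Put $N=\lceil528BkM/(c\zeta)\rceil$. Draw $2N$ independent indices with probabilities proportional to $\pi_i$, or uniformly if all $\pi_i$ vanish. Output their union $S$ with $S_0$.

If $N\ge m$, we simply output $[m]$. Orthogonal projection onto the span of all points increases no distance $d(a_i,F)$, so the theorem below is then immediate.

**THEOREM 8.** *The algorithm returns*
$$|S|=O_q\!\left(k/\epsilon^{q/2}+K+\min\{z,kz/w\}\right)$$
*indices in time $O_q(mnK\log m)$, or $O_q(mnK)$ if $\phi(t)=t^p$. For any fixed $F$ of rank at most $k$, with probability at least $3/4$, there is a linear map $Z$ into $H_S$ such that*
$$\mathrm{cost}_{z+w}(ZF)\le(1+\epsilon)\,\mathrm{cost}_z(F).$$
*In particular, if $F$ is an optimal $k$-subspace, then $ZF$ is a $k$-subspace of $H_S$ with this guarantee.*

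PROOF. We have $kM/\zeta=\min\{z,kz/w\}+k\epsilon^{-q/2}$, reading the minimum as $z$ when $w=0$. Step 3 adds at most $BM$ indices, and only when $\zeta=k$. This proves the size bound. Step 1 dominates the running time.

Write $C_F=\mathrm{cost}_z(F)$ and $H=\mathrm{span}\,F$. Call the indices counted in $C_F$ *inliers*. Put $\Theta_0=\epsilon^{q/2}C_F/\zeta$. Then
$$\sum_i\pi_i(H,\Theta_0)\le z+\zeta\epsilon^{-q/2}=M.$$
This also holds if $C_F=0$, because all inliers then lie in $H$. By Theorem 6, $\Theta\le2\Theta_0$ with probability at least $7/8$.

Let $V=H_{S_0}$ after Step 3. Regard Step 4 as Two-Batch Sampling, and take $Z$ and $\xi_i$ from Theorem 1. Since $\sum_i\pi_i\le BM$, Markov's inequality gives
$$\sum_i\pi_i\xi_i\le c\zeta\tag{5}$$
with probability at least $7/8$. Assume both events. Define $f_i$ and $g_i$ as in Section 4, and put $h_i=\phi(d(a_i,V))$.

*Light inliers.* These have $h_i\le\Theta\pi_i$. Summing over them, (5) gives
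$$\sum\xi_ih_i\le2c\,\epsilon^{q/2}C_F.$$
By Lemma 9 below and Hölder's inequality,
$$\begin{aligned}\sum(g_i-f_i)&\le2^{q/2}\Big(C_F^{1-2/q}\big(\textstyle\sum\xi_ih_i\big)^{2/q}+\sum\xi_ih_i\Big)\\&\le2^{q/2}\big((2c)^{2/q}\epsilon+2c\,\epsilon^{q/2}\big)C_F\ \le\ \epsilon C_F.\end{aligned}$$
Set $y_i=0$ on these indices.

*Heavy inliers.* If $w<k$, these points lie in $V$. Then (1) gives $g_i\le f_i$, and we set $y_i=0$. If $w\ge k$, set $y_i=\lambda_i$ as in (3). By (5), these values sum to at most $qcw/2\le w$. In both cases, $(1-y_i)g_i\le f_i$.

Finally set $y_i=1$ on the outliers. Then $\sum_iy_i\le z+w$, and (4) gives
$$\mathrm{cost}_{z+w}(ZF)\le\sum_i(1-y_i)g_i\le(1+\epsilon)C_F.\qquad□$$

**LEMMA 9.** *For every $i$,*
$$g_i\le f_i+2^{q/2}\big(f_i^{1-2/q}(\xi_ih_i)^{2/q}+\xi_ih_i\big).$$

PROOF. Drop the index, and write $r=d(a,F)$, $\rho=d(a,ZF)$ and $\gamma=d(a,V)$. If $\xi=1$ and $r<\gamma$, then (1) gives $\rho^2\le2\gamma^2$, so $g\le2^{q/2}h$.

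In all other cases, (1) and (2) give $\rho^2\le r^2+\xi t^2$, where $t=\min\{r,\gamma\}$. If $t=0$, then $g\le f$. If $t>0$, the growth condition and convexity of $(1+x)^{q/2}$ on $[0,1]$ give
$$g\le f\,(1+\xi t^2/r^2)^{q/2}\le f+2^{q/2}f\,\xi t^2/r^2 .$$
Also $f\le(r/t)^q\phi(t)\le(r/t)^qh$, so $t^2/r^2\le(h/f)^{2/q}$. The claim follows since $\xi\le\xi^{2/q}$. □

### 6.2 The dependence on the extra outliers

The following lower bound applies even if the output need not be spanned by input points. Inputs and output bases are rational.

**PROPOSITION 10.** *Fix a loss and constants $C\ge1$ and $0<\eta<1$. Unless NP = RP, no algorithm running in time polynomial in the input size and $1/\delta$ finds, with probability at least $1/2$, a subspace of dimension at most $Ck^C/\delta^{1-\eta}$ containing a $k$-subspace $H'$ with*
$$\mathrm{cost}_{z+\lfloor\delta z\rfloor}(H')\le2\min_H\mathrm{cost}_z(H).$$

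PROOF. We use such an algorithm to decide whether a graph on $\ell>k$ vertices has a $(k+1)$-clique. Keep a list of vertex sets, initially containing only the full set. Process the vertices in turn. At vertex $x$, replace each listed set $X\ni x$ by two sets: $X\setminus\{x\}$, and $x$ together with its neighbours in $X$. Every clique in $X$ survives in one of them. At the end every listed set is a clique, and we accept if one has at least $k+1$ vertices.

It remains to prune a list of at most $2L$ sets to at most $L$ after each round, for some $L=\mathrm{poly}(\ell)$, without losing all $(k+1)$-cliques. Form the disjoint union of the listed induced subgraphs, and take a point $e_x-e_y$ for each of its $m$ edges. Reject if $m<\binom{k+1}2$. Otherwise put
$$z=m-\binom{k+1}2,\qquad\delta=\frac1{2L\ell^2},$$
so that $\lfloor\delta z\rfloor=0$.

An edge set whose components have $n_1,n_2,\dots$ vertices spans dimension $\sum_j(n_j-1)$. Hence $\binom{k+1}2$ edge vectors lie in a $k$-subspace exactly when they form a $(k+1)$-clique. If a listed set contains such a clique, the optimum is zero, and a successful output contains all edge vectors of one such clique.

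Run the algorithm $\lceil\log_2(2\ell)\rceil$ times, ignoring outputs that exceed the dimension bound. Keep each listed set that has an edge vector in some output. Different sets occupy orthogonal coordinate spaces, so we keep at most
$$\lceil\log_2(2\ell)\rceil\cdot C\ell^C(2L\ell^2)^{1-\eta}\le L$$
sets, for a sufficiently large polynomial $L$. Each round fails with probability at most $1/(2\ell)$, and we never accept wrongly. Thus Clique is in RP. □

## 7. DIMENSION REDUCTION FOR PROJECTIVE CLUSTERING

**THEOREM 11.** *For a loss of growth $q$, the Dimension Reduction algorithm run with $ks$ in place of $k$ returns*
$$O_q\!\left(ks/\epsilon^{q/2}+ks\log^*(ks)+\min\{z,ksz/w\}\right)$$
*points. With probability at least $3/4$, their span contains a union $F'$ of $s$ many $k$-subspaces with*
$$\mathrm{cost}_{z+w}(F')\le(1+\epsilon)\min_F\mathrm{cost}_z(F),$$
*where the minimum is over all such unions. With the same probability, $O(qks/\delta)$ uniform samples give this guarantee with $\epsilon=0$ and $w=\lceil\delta m\rceil$.*

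PROOF. An optimal union $F$ has rank at most $ks$, and every linear image of it is again a union of $s$ many $k$-subspaces. Apply Theorems 8 and 4. □

The same proof covers unions of $s$ affine flats of dimension at most $k$, with $(k+1)s$ in place of $ks$.

## APPENDIX

## A. PIVOT-COUNTING LEMMA

Comparing the determinant of a triangular block with its singular values is the method of DeVore, Petrova and Wojtaszczyk [7]. Normalizing the rows first makes the bound independent of the lengths of the vectors.

**LEMMA 12.** *From a finite collection of vectors, repeatedly choose one farthest from the span of those already chosen, for as long as this distance exceeds 1. For any $k$-subspace $H$, at most $K$ chosen vectors lie within distance $1/8$ of $H$.*

PROOF. Let $v_1,v_2,\dots$ be the chosen vectors, and let $U_j=\mathrm{span}\{v_l:l<j\}$. Write the component of $v_j$ orthogonal to $U_j$ as $\sigma_je_j$, with $\|e_j\|=1$. The $e_j$ are orthonormal, and $\sigma_1\ge\sigma_2\ge\dots>1$. Call $j$ *good* if $d(v_j,H)\le1/8$.

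Take a set $T$ of $2k$ good indices, and put $\sigma=\min_{j\in T}\sigma_j$. Divide $T$ into classes according to $\lfloor\log_2\sigma_j\rfloor$, and let $J$ be the number of classes. The matrix
$$Q=\big(\langle e_j,v_l\rangle/\sigma_j\big)_{j,l\in T}$$
is triangular with unit diagonal.

If $j_0$ is the first index of a class, then for every $l$,
$$\sum_{j\text{ in the class}}\langle e_j,v_l\rangle^2\le d(v_l,U_{j_0})^2\le\sigma_{j_0}^2 .$$
Within that class, $\sigma_j\ge\sigma_{j_0}/2$. Each column of $Q$ therefore has squared length at most $4J$, and $\|Q\|_F^2\le8kJ$.

Replacing each $v_l$ by its projection onto $H$ turns $Q$ into a matrix of rank at most $k$. The change has squared Frobenius norm at most $2k/(64\sigma^2)$. Thus the $k$ largest squared singular values of $Q$ have mean at most $8J$, and the $k$ smallest have mean at most $1/(32\sigma^2)$. The arithmetic–geometric mean inequality gives
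$$1=\det(Q)^2\le\left(\frac J{4\sigma^2}\right)^k .$$
So $4\sigma^2\le J\le2k$. In particular, $\sigma\le k$ and
$$\max_{j\in T}\sigma_j\ge2^{J-1}\ge2^\sigma .$$

Cut the good indices into consecutive blocks of size $2k$, starting from the end. Let $t_h$ be the smallest $\sigma_j$ in the $h$-th full block. We have shown that $t_1>1$, $t_{h+1}\ge2^{t_h}$ and $t_h\le k$. There are therefore at most $\log^*k$ full blocks, and at most $2k(1+\log^*k)=K$ good indices. □
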